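# A WALK IN A CONE AND A SHORT PROOF OF THE $O^*(n^5)$ VOLUME THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let a convex body $K\subseteq\mathbb R^n$ be given by a separation oracle, and suppose that it lies between the unit ball and a concentric ball of radius $n^{O(1)}$. Kannan, Lovász and Simonovits proved that its volume can be estimated with relative error $\varepsilon$ in $O^*(n^5)$ oracle calls. We give a short proof, in the same model of exact real arithmetic, with the bound $O(n^5\varepsilon^{-2}\ln^2(n/\varepsilon)\ln(1/\eta))$ for failure probability $\eta$. Beyond calculus and elementary probability, it uses only the Prékopa–Leindler inequality. It has three steps:

- ellipsoid cuts make the Gaussian measure of $K$ large;
- a random walk in the cone over $K$ then moves with constant probability from every point, corners included;
- a single run of this walk, with a slowly changing parameter, gives the volume.

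## 1. Introduction

No deterministic algorithm can approximate the volume of a convex body well with polynomially many oracle calls (Elekes (1986), Bárány and Füredi (1986)). Dyer, Frieze and Kannan (1991) showed that a randomized algorithm can. A series of improvements led to the $O^*(n^5)$ algorithm of Kannan, Lovász and Simonovits (1997), where $O^*$ hides logarithms and the dependence on the error parameters. Lovász and Vempala (2006) reached $O^*(n^4)$, and Cousins and Vempala (2018) reached $O^*(n^3)$ for well-rounded bodies. A recent preprint of Liu, Peng, Stepin and Tang (2026) removes the need for well-roundedness. Our aim is a simple proof of the theorem of Kannan, Lovász and Simonovits; we do not compete with the later exponents.

The shortest earlier route to $O^*(n^5)$ that we know starts with the ellipsoid method, which gives a sandwiching ratio $O(n^{3/2})$, and then applies the general form of Theorem 1.1 of Cousins and Vempala. This avoids isotropic position, but much work remains, largely because the ball walk can get stuck in corners. Their proof uses the localization lemma, conductance, an auxiliary "speedy" walk, a count of wasted steps and a correction of the stationary distribution. It also needs a geometric bound on the variance in each phase.

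The diffusion approach of Kook, Vempala and Zhang (2024) and Kook and Vempala (2025) replaces conductance by contraction along the heat flow. There the corners reappear in an inner rejection loop. That loop has to be truncated, and its cost and failure probability are controlled by maintaining warm starts.

In the proof below, corners are dealt with by one remark: *a convex cone is closed under addition*. So an increment that belongs to the cone is a legal move from all of its points. Our walk makes at most one oracle call per step, has exactly the desired stationary distribution, and contracts variance at every step. We need no localization, conductance, isotropic position, auxiliary walk, inner loop or truncation.

Most of the ingredients have appeared before.

- The closest geometric precursor is Lovász and Simonovits (1993). They round $K$ so that it contains most of a ball and, following Applegate and Kannan (1991), sample from a log-concave weight, the exponential of minus the gauge of $K$. That weight is a marginal of our distribution $Q_0$. An extra coordinate with an exponential weight is used by Lovász and Vempala (2006) and Kook and Vempala (2025).
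- Gaussian cooling, at essentially our rate, is due to Cousins and Vempala. Our step is the preconditioned Crank–Nicolson step; see Cotter, Roberts, Stuart and White (2013).
- The smoothing argument in Section 4 is a version of the method of Andrieu and Power (2026). Their theorem is stated for continuous, everywhere positive densities, and we prove directly what we need for the cone.
- Multiplying weights along one trajectory is the idea of annealed importance sampling (Neal (2001)). For variance bounds on the whole product, see Huber (2015), Feng, Guo, Yin and Zhang (2021), and the telescoping argument of Guo, Liu, Yang, Yin and Zhang (2026). Estimates like Lemma 6.4 are familiar in sequential Monte Carlo; see Paulin, Jasra and Thiery (2019).

Our contribution is to put these together on the cone, where each of them has a short proof.

### 1.1. Computational model

Let $n\ge3$, and let $B$ be the unit ball of $\mathbb R^n$. The input is a convex body $K$ with
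$$B\subseteq K\subseteq dB,\qquad d\le n^{\rm const},\tag{1}$$
where $d$ is known. On a query $z$, the *separation oracle* either confirms that $z\in K$, or returns a unit vector $h$ with $h\cdot y\le h\cdot z$ for all $y\in K$. One call also answers a query about any known invertible affine image of $K$.

Like Kannan, Lovász and Simonovits, we count oracle calls, compute with exact real numbers, and draw continuous random variables (here, normal ones). We do not discuss finite precision. The algorithm performs $O(n^2)$ arithmetic operations for each call allowed by our bounds.

## 2. The main result

**Theorem 2.1.** *Let $K$ satisfy (1) and be given by a separation oracle, and let $0<\varepsilon,\eta\le1/2$. A randomized algorithm computes a number $\zeta$ such that, with probability at least $1-\eta$,*
$$(1-\varepsilon)\zeta<\mathrm{vol}(K)<(1+\varepsilon)\zeta .$$
*On every run, the number of oracle calls is*
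$$O\left(\frac{n^5}{\varepsilon^2}\,\ln^2\frac n\varepsilon\,\ln\frac1\eta\right).$$

Since $\ln(n/\varepsilon)\le3\ln n\,\ln(1/\varepsilon)$, this implies Theorem 2.1 of Kannan, Lovász and Simonovits, which has $\ln^3(1/\varepsilon)\ln^5n$ in place of $\ln^2(n/\varepsilon)$. Their companion results on uniform sampling and isotropic position are neither used nor reproved.

Write $\gamma$ for the standard Gaussian measure, in whichever dimension is appropriate. The following normalization is all that we need.

**Definition 2.2.** A convex body $K$ is in *Gaussian position with radius $R$*, where $R\ge2$, if $\gamma(K)\ge0.9$ and $K\subseteq RB$.

We first set up the three parts of the algorithm. They are analyzed in Sections 3–6.

### 2.1. Sampling

The walk takes place in the closed convex cone
$$C=\{(y,s)\in\mathbb R^n\times\mathbb R:\ s\ge0,\ y\in sK\}.$$
Testing membership in $C$ takes at most one oracle call. Let $a=(0,\dots,0,1)\in\mathbb R^{n+1}$. For $t\ge0$ put
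$$f_t(x)=\mathbf 1_C(x)\,e^{-a\cdot x-t\|x\|^2/2},\qquad Z(t)=\int f_t(x)\,dx,$$
and let $Q_t$ be the distribution with density $f_t/Z(t)$. For $K$ in Gaussian position and $0<t\le1$, we construct a walk for $Q_t$ with relaxation time $O(1/t)$, independently of $n$.

### 2.2. Rounding

Suppose that $K\subseteq RB$ with $R=10n^{3/2}$. If $\gamma(K)<0.9$, then Gaussian sampling soon finds a point outside $K$ of norm at most $5\sqrt n=R/(2n)$. Such a point permits a step of the ellipsoid method. Only $O(n^2\ln d)$ steps are possible, so we soon reach Gaussian position.

### 2.3. Volume

The value $Z(0)$ is $n!\,\mathrm{vol}(K)$, while $Z(1)$ can be estimated by direct sampling. To estimate their ratio, we lower $t$ through the values $k/M$, where $M$ is of order $n^2R^2/\varepsilon^2$, and take one point at each value. The relaxation times $O(M/k)$ add up to $O(M\ln M)$. The exponent $5$ comes from $n^2R^2=100n^5$.

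### 2.4. Preliminaries

We write $E_t$ and $\mathrm{Var}_t$ for expectation and variance under $Q_t$. All functions are Borel measurable.

The one theorem that we quote is the functional form of the Brunn–Minkowski inequality; see Gardner (2002), Section 7.

**Theorem 2.3 (Prékopa–Leindler).** *Let $F,G,H$ be nonnegative integrable functions on a Euclidean space, with $F(x+z)G(x-z)\le H(x)^2$ for all $x,z$. Then $\int F\int G\le(\int H)^2$.*

We also need some elementary facts about the cone. Define the cutoff function
$$\psi(g)=\min\bigl\{1,\ \mathrm{dist}\bigl(g,\ \mathbb R^{n+1}\setminus(a+C)\bigr)\bigr\}.$$
It is 1-Lipschitz and vanishes outside $a+C$.

**Lemma 2.4.** *Let $K$ be in Gaussian position with radius $R$. Then $a\in C$, and:*

(a) *$Z(0)=n!\,\mathrm{vol}(K)$ and $E_0\|x\|^2\le4n^2R^2$.*

(b) *The number $p=\gamma(a+C)$ is at least $1/50$, and $Z(1)=\sqrt e\,(2\pi)^{(n+1)/2}p$. If $g$ is standard Gaussian, then $g-a$, conditioned to lie in $C$, has distribution $Q_1$.*

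(c) *The number $\beta=\int\psi\,d\gamma$ is at least $10^{-5}$.*

**Proof.** We have $B\subseteq K$. Otherwise $K$ would lie in a halfspace $h\cdot y\le1$ with $\|h\|=1$, whose Gaussian measure is below $0.85$. In particular $0\in K$, so $K\times[1,\infty)\subseteq C$ and $a\in C$.

(a) The section of $C$ at height $s$ has volume $s^n\mathrm{vol}(K)$. Integrating against $e^{-s}$ gives the value of $Z(0)$, and also $E_0s^2=(n+1)(n+2)$. On $C$ we have $\|x\|^2\le(R^2+1)s^2$, and $(R^2+1)(n+1)(n+2)\le4n^2R^2$.

(b) The set $a+C$ contains $K\times[2,\infty)$, whose measure is at least $0.9\cdot0.0227>1/50$. The other assertions follow from $-a\cdot x-\frac12\|x\|^2=\frac12-\frac12\|x+a\|^2$.

(c) The unit ball about $2a$ lies in $B\times[1,\infty)\subseteq C$. Since $C+C\subseteq C$, the unit ball about any point of $3a+C$ lies in $a+C$. Thus $\psi=1$ on $3a+C$. This set contains $K\times[4,\infty)$, whose measure is at least $0.9\cdot3\cdot10^{-5}$. $\square$

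## 3. A Poincaré inequality

The following inequality is due to Brascamp and Lieb (1976). We include a proof, by the method of Bobkov and Ledoux (2000).

**Theorem 3.1.** *Let $t>0$, and let $v$ be a bounded, continuously differentiable function on $\mathbb R^{n+1}$ with bounded gradient. Then*
$$\mathrm{Var}_t(v)\le\frac1t\,E_t\|\nabla v\|^2 .$$

**Proof.** By mollification and dominated convergence, we may assume that $v$ is smooth and that its Hessian has norm at most some $L>0$. Since $C$ is convex,
$$f_t(x+z)f_t(x-z)\le f_t(x)^2e^{-t\|z\|^2}.$$
For $0<\lambda<t/L$, Taylor's formula gives
$$\lambda v(x+z)-\lambda v(x-z)-t\|z\|^2\le2\lambda\nabla v(x)\cdot z-(t-\lambda L)\|z\|^2\le\frac{\lambda^2\|\nabla v(x)\|^2}{t-\lambda L}.$$
Hence Theorem 2.3, applied to $F=e^{\lambda v}f_t$ and $G=e^{-\lambda v}f_t$, yields
$$E_te^{\lambda v}\cdot E_te^{-\lambda v}\le\left(E_t\exp\frac{\lambda^2\|\nabla v\|^2}{2(t-\lambda L)}\right)^2 .$$
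As $\lambda\to0$, the left side is $1+\lambda^2\mathrm{Var}_t(v)+O(\lambda^3)$, and the right side is $1+\lambda^2t^{-1}E_t\|\nabla v\|^2+O(\lambda^3)$. $\square$

## 4. Sampling

Fix $0<t\le1$, and put
$$\rho=\sqrt{1-t},\qquad b=\frac a{1+\rho},\qquad m(x)=\rho x-b .$$

**Algorithm 4.1.** [One step of the walk with parameter $t$] From the point $x\in C$, draw a standard Gaussian vector $g\in\mathbb R^{n+1}$. Move to $m(x)+g$ if this point is in $C$, and otherwise stay at $x$.

Let $P_tu(x)$ be the expected value of the function $u$ after one step from $x$.

**Theorem 4.2.** *The distribution $Q_t$ is stationary for this walk. If $K$ is in Gaussian position, then every bounded function $u$ on $C$ satisfies*
$$\mathrm{Var}_t(P_tu)\le\frac{\mathrm{Var}_t(u)}{1+ct},\qquad\text{where } c=10^{-11}.$$

**Proof.** Let $\varphi$ be the density of $\gamma$. For $x,x'\in C$, the product $f_t(x)\varphi(x'-m(x))$ is a constant multiple of
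$$\exp\Bigl(-\tfrac12\|x\|^2-\tfrac12\|x'\|^2+\rho\,x\cdot x'-b\cdot(x+x')\Bigr).$$
This is symmetric in $x$ and $x'$, so the walk is reversible with respect to $Q_t$.

Now we use the cone. For $x\in C$ we have $m(x)+a=\rho x+\rho b\in C$. Since $C+C\subseteq C$,
$$m(x)+g\in C\qquad\text{for all }x\in C\text{ and all }g\in a+C.\tag{2}$$

Extend $u$ by zero outside $C$. For $x\in C$, let $\sigma(x)^2=P_t(u^2)(x)-(P_tu(x))^2$ be the variance of $u$ after one step from $x$. By stationarity,
$$E_t\sigma^2=\mathrm{Var}_t(u)-\mathrm{Var}_t(P_tu).\tag{3}$$
Put $D_x(g)=u(m(x)+g)-P_tu(x)$. By (2), every $g\in a+C$ leads to an accepted move, and so
$$\int_{a+C}D_x^2\,d\gamma\le\sigma(x)^2.\tag{4}$$

We compare $P_tu$ with the smoothed function
$$v(x)=\frac1\beta\int u(m(x)+g)\,\psi(g)\,d\gamma(g)=\frac1\beta\int u(z)\,(\psi\varphi)(z-m(x))\,dz .$$
The function $\psi\varphi$ is Lipschitz and integrable, and has an integrable gradient. Its convolution with a bounded function is therefore bounded and has a bounded continuous gradient. So Theorem 3.1 applies to $v$.

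Let $x\in C$. By (4) and the Cauchy–Schwarz inequality,
$$|v(x)-P_tu(x)|=\frac1\beta\left|\int_{a+C}D_x\,\psi\,d\gamma\right|\le\frac{\sigma(x)}\beta.\tag{5}$$
Next, differentiate the second formula for $v$. Since $\int\nabla(\psi\varphi)=0$, we may subtract the constant $P_tu(x)$ from $u$ in the result. Since $\nabla(\psi\varphi)=(\nabla\psi-\psi g)\varphi$ vanishes outside $a+C$, we obtain
$$\nabla v(x)=\frac\rho\beta\int_{a+C}D_x(g)\,\bigl(\psi(g)g-\nabla\psi(g)\bigr)\,d\gamma(g).$$
For any unit vector $h$, each of the functions $\psi(g)\,h\cdot g$ and $h\cdot\nabla\psi(g)$ has norm at most 1 in $L^2(\gamma)$. Using (4) and Cauchy–Schwarz again, we get
$$\|\nabla v(x)\|\le\frac{2\sigma(x)}\beta.\tag{6}$$

The triangle inequality, (5), (6) and Theorem 3.1 now give
$$\sqrt{\mathrm{Var}_t(P_tu)}\le\sqrt{E_t(P_tu-v)^2}+\sqrt{\mathrm{Var}_t(v)}\le\frac1\beta\Bigl(1+\frac2{\sqrt t}\Bigr)\sqrt{E_t\sigma^2}\le\frac{3\sqrt{E_t\sigma^2}}{\beta\sqrt t}.$$
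As $\beta^2/9\ge c$, it follows that $ct\,\mathrm{Var}_t(P_tu)\le E_t\sigma^2$. Together with (3), this proves the theorem. $\square$

## 5. Transforming into Gaussian position

In this section $R=10n^{3/2}$. The first lemma is the usual shallow cut of the ellipsoid method; see Grötschel, Lovász and Schrijver (1988).

**Lemma 5.1.** *For each unit vector $h$ there is an explicit affine map $A_h$ that sends $\{y\in RB:\ h\cdot y\le R/(2n)\}$ into $RB$ and multiplies volumes by at least $e^{1/(16n)}$.*

**Proof.** Rescale and rotate so that the ball is $B$ and $h$ is the first coordinate vector. Put $\alpha=1/(2n)$. Every point of the given set satisfies
$$\|y\|^2+\alpha(y_1+1)(y_1-\alpha)\le1.$$
Completing the square, with $\tau=\alpha(1-\alpha)/(2+2\alpha)$, we get
$$(1+\alpha)(y_1+\tau)^2+y_2^2+\dots+y_n^2\le1+\alpha^2+(1+\alpha)\tau^2\le1+\tfrac54\alpha^2 .$$
So we may take
$$A_hy=\bigl(1+\tfrac54\alpha^2\bigr)^{-1/2}\bigl(\sqrt{1+\alpha}\,(y_1+\tau),\,y_2,\dots,y_n\bigr).$$
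Twice the logarithm of its determinant is
$$\ln(1+\alpha)-n\ln\bigl(1+\tfrac54\alpha^2\bigr)\ge\alpha-\tfrac12\alpha^2-\tfrac58\alpha\ge\frac\alpha4=\frac1{8n}.\qquad\square$$

**Algorithm 5.2.** [Rounding] Let $J=\lfloor16n^2\ln d\rfloor+1$ and $N=\lceil20\ln(10J)\rceil$. Replace $K$ by $(R/d)K$, and repeat the following round.

Query $N$ independent standard Gaussian points of $\mathbb R^n$. If one of them lies in $5\sqrt nB\setminus K$, take the vector $h$ returned for it and replace $K$ by $A_hK$. Otherwise stop, and output the composition of all the maps applied.

**Theorem 5.3.** *If $K$ satisfies (1), then Algorithm 5.2 makes $O(n^2\ln^2n)$ oracle calls. With probability at least $0.9$, the final body is in Gaussian position with radius $10n^{3/2}$.*

**Proof.** Whenever $A_h$ is applied, we have $h\cdot y\le5\sqrt n=R/(2n)$ on the current body. By Lemma 5.1, the inclusion $K\subseteq RB$ is preserved. The ratio $\mathrm{vol}(K)/\mathrm{vol}(RB)$ starts at $d^{-n}$ or more, grows by a factor of at least $e^{1/(16n)}$ with each cut, and never exceeds 1. Hence there are at most $J$ rounds, and at most $JN=O(n^2\ln^2n)$ calls.

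By Markov's inequality, $\gamma(5\sqrt nB)\ge0.96$. So if a round begins with $\gamma(K)<0.9$, then $\gamma(5\sqrt nB\setminus K)>1/20$. The conditional probability of stopping in such a round is at most $e^{-N/20}\le1/(10J)$. Summing over the rounds completes the proof. $\square$

## 6. Estimating the volume

**Algorithm 6.1.** [Volume in Gaussian position] Given $R$ and $\varepsilon$, set
$$\delta=\frac{\varepsilon^2}{1000},\qquad M=\left\lceil\frac{2n^2R^2}\delta\right\rceil,\qquad\theta=\frac\delta{12M},\qquad T_k=\left\lceil\frac{4M}{ck}\ln\frac1\theta\right\rceil .$$

(i) Draw $M$ independent points $g-a$, with $g$ standard Gaussian in $\mathbb R^{n+1}$. Let $\hat p$ be the fraction of them that lie in $C$. If $\hat p=0$, return 0. Otherwise let $X_M$ be the first of them that lies in $C$.

(ii) For $k=M-1,M-2,\dots,1$, start at $X_{k+1}$ and make $T_k$ steps of the walk with parameter $k/M$. Call the resulting point $X_k$.

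(iii) Put $w(x)=e^{-\|x\|^2/(2M)}$ and $W=w(X_1)\cdots w(X_{M-1})$. Return
$$\zeta=\frac{\sqrt e\,(2\pi)^{(n+1)/2}\,\hat p}{n!\;W}.$$

**Theorem 6.2.** *Let $0<\varepsilon\le1/2$ and $R\ge2$. Algorithm 6.1 always makes $O\bigl(n^2R^2\varepsilon^{-2}\ln^2(nR/\varepsilon)\bigr)$ oracle calls. If $K$ is in Gaussian position with radius $R$, then $(1-\varepsilon)\zeta<\mathrm{vol}(K)<(1+\varepsilon)\zeta$ with probability at least $0.9$.*

We prove two lemmas first, both for $K$ in Gaussian position with radius $R$. Expectations involving the points $X_k$ are conditional on $\hat p>0$. Thus $X_M$ has distribution exactly $Q_1$, by Lemma 2.4(b).

Abbreviate $\langle u\rangle_k=E_{k/M}u$ and $\|u\|_k=\langle u^2\rangle_k^{1/2}$, and put
$$r_k=\frac{Z((k+1)/M)}{Z(k/M)}\qquad(k\ge0).$$
Since $wf_{k/M}=f_{(k+1)/M}$, we have
$$\langle w\rangle_k=r_k,\qquad\langle w^2\rangle_k=r_kr_{k+1}.\tag{7}$$

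**Lemma 6.3.** *We have $1-\delta\le r_0\le r_1\le\dots\le1$. Moreover, $\|u\|_{k+1}\le\sqrt2\,\|u\|_k$ for every bounded $u$.*

**Proof.** Since $w\le1$ and $\langle w\rangle_k^2\le\langle w^2\rangle_k$, (7) gives $r_k\le r_{k+1}\le1$. By Lemma 2.4(a), $r_0\ge1-E_0\|x\|^2/(2M)\ge1-\delta$. Finally, the density of $Q_{(k+1)/M}$ with respect to $Q_{k/M}$ is $w/r_k\le2$. $\square$

The second lemma lets us compute moments of $W$ almost as if the $X_k$ were independent exact samples.

**Lemma 6.4.** *For $1\le k<M$, let $F_k:C\to[0,2]$ satisfy $\langle F_k\rangle_k=1$. Then*
$$\bigl|\mathsf E\bigl[F_1(X_1)\cdots F_{M-1}(X_{M-1})\bigr]-1\bigr|\le\delta .$$

**Proof.** Define bounded functions by $u_0=1$ and $u_k=P_{k/M}^{T_k}(F_ku_{k-1})$. By the Markov property, $u_k(x)$ is the expectation of $F_1(X_1)\cdots F_k(X_k)$ given $X_{k+1}=x$. So the expectation in the lemma is $\langle u_{M-1}\rangle_M$.

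Put $\alpha_k=\langle u_k\rangle_k$. We show by induction that, for $0\le k<M$,
$$|\alpha_k-1|\le12k\theta,\qquad\|u_k-\alpha_k\|_{k+1}\le6\theta.\tag{8}$$
These bounds imply $\|u_k-1\|_{k+1}\le12M\theta=\delta$, which for $k=M-1$ proves the lemma.

The case $k=0$ is clear. Suppose that (8) holds for $k-1$; in particular $\|u_{k-1}\|_k\le2$. Stationarity gives $\alpha_k=\langle F_ku_{k-1}\rangle_k$, and hence
$$|\alpha_k-\alpha_{k-1}|=\bigl|\langle F_k\,(u_{k-1}-\alpha_{k-1})\rangle_k\bigr|\le2\|u_{k-1}-\alpha_{k-1}\|_k\le12\theta .$$
The choice of $T_k$ ensures that $(1+ck/M)^{-T_k}\le e^{-ckT_k/(2M)}\le\theta^2$. So Lemma 6.3 and Theorem 4.2 give
$$\|u_k-\alpha_k\|_{k+1}\le\sqrt2\,\|u_k-\alpha_k\|_k\le\sqrt2\,\theta\,\|F_ku_{k-1}\|_k\le4\sqrt2\,\theta\le6\theta.\qquad\square$$

**Proof of Theorem 6.2.** The number of oracle calls is at most
$$M+\sum_{k=1}^{M-1}T_k=O\Bigl(M\ln M\,\ln\frac1\theta\Bigr),$$
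which is the stated bound.

Let $\mu=r_1\cdots r_{M-1}$, so that $Z(1)=r_0\,\mu\,Z(0)$. By (7) and Lemma 6.3, we may apply Lemma 6.4 both to $F_k=w/r_k$ and to $F_k=w^2/(r_kr_{k+1})$. The first choice gives $\mathsf EW\ge(1-\delta)\mu$. The second gives
$$\mathsf EW^2\le(1+\delta)\prod_{k=1}^{M-1}r_kr_{k+1}=(1+\delta)\,\mu^2\,\frac{r_M}{r_1}\le\frac{1+\delta}{1-\delta}\,\mu^2\le(1+3\delta)\mu^2 .$$
Therefore $\mathsf E(W/\mu-1)^2\le5\delta$. Also, $\hat p/p$ has (unconditional) mean 1 and variance at most $1/(pM)\le50/M\le\delta$.

By Chebyshev's inequality, except with probability at most $6\delta\,(4/\varepsilon)^2<0.1$, both $\hat p/p$ and $W/\mu$ are within $\varepsilon/4$ of 1. In that case, by Lemma 2.4(a) and (b),
$$\frac{\mathrm{vol}(K)}\zeta=\frac1{r_0}\cdot\frac W\mu\cdot\frac p{\hat p}\ \in\ \left[\frac{1-\varepsilon/4}{1+\varepsilon/4},\ \frac{1+\varepsilon/4}{(1-\delta)(1-\varepsilon/4)}\right]\subseteq(1-\varepsilon,\,1+\varepsilon).\qquad\square$$

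**Proof of Theorem 2.1.** Run Algorithm 5.2 to obtain an affine map $A$. Apply Algorithm 6.1 to $AK$ with $R=10n^{3/2}$, and divide the result by $|\det A|$. By Theorems 5.3 and 6.2, this always takes $O(n^5\varepsilon^{-2}\ln^2(n/\varepsilon))$ oracle calls, and the answer has the required accuracy with probability at least $0.8$.

As in Jerrum, Valiant and Vazirani (1986), repeat the whole procedure independently $\ell$ times and return the median, where $\ell$ is the least odd integer with $\ell\ge6\ln(1/\eta)$. The acceptable answers form an interval, so the median fails only if more than half of the runs fail. By Hoeffding's inequality, this has probability at most $e^{-2(0.3)^2\ell}\le\eta$. $\square$

**References**

C. Andrieu and S. Power (2026): A direct approach to transferring Poincaré inequalities from diffusions to Markov chains, arXiv:2612.42881.

D. Applegate and R. Kannan (1991): Sampling and integration of near log-concave functions, *Proc. 23rd ACM STOC*, 156–163.

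I. Bárány and Z. Füredi (1986): Computing the volume is difficult, *Proc. 18th ACM STOC*, 442–447.

S. G. Bobkov and M. Ledoux (2000): From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities, *Geom. Funct. Anal.* **10**, 1028–1052.

H. J. Brascamp and E. H. Lieb (1976): On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation, *J. Funct. Anal.* **22**, 366–389.

S. L. Cotter, G. O. Roberts, A. M. Stuart and D. White (2013): MCMC methods for functions: modifying old algorithms to make them faster, *Statist. Sci.* **28**, 424–446.

B. Cousins and S. Vempala (2018): Gaussian cooling and $O^*(n^3)$ algorithms for volume and Gaussian volume, *SIAM J. Comput.* **47**, 1237–1273; arXiv:1409.6011.

M. Dyer, A. Frieze and R. Kannan (1991): A random polynomial-time algorithm for approximating the volume of convex bodies, *J. ACM* **38**, 1–17.

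G. Elekes (1986): A geometric inequality and the complexity of computing volume, *Discrete Comput. Geom.* **1**, 289–292.

W. Feng, H. Guo, Y. Yin and C. Zhang (2021): Fast sampling and counting $k$-SAT solutions in the local lemma regime, *J. ACM* **68**, Article 40.

R. J. Gardner (2002): The Brunn–Minkowski inequality, *Bull. Amer. Math. Soc.* **39**, 355–405.

M. Grötschel, L. Lovász and A. Schrijver (1988): *Geometric Algorithms and Combinatorial Optimization*, Springer.

H. Guo, H. Liu, X. Yang, Y. Yin and Y. Zhang (2026): Optimal simulated annealing for partition function estimation, arXiv:2609.20337.

M. Huber (2015): Approximation algorithms for the normalizing constant of Gibbs distributions, *Ann. Appl. Probab.* **25**, 974–985.

M. R. Jerrum, L. G. Valiant and V. V. Vazirani (1986): Random generation of combinatorial structures from a uniform distribution, *Theoret. Comput. Sci.* **43**, 169–188.

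R. Kannan, L. Lovász and M. Simonovits (1997): Random walks and an $O^*(n^5)$ volume algorithm for convex bodies, *Random Structures Algorithms* **11**, 1–50.

Y. Kook and S. S. Vempala (2025): Sampling and integration of logconcave functions by algorithmic diffusion, *Proc. 57th ACM STOC*; arXiv:2411.13462.

Y. Kook, S. S. Vempala and M. S. Zhang (2024): In-and-Out: algorithmic diffusion for sampling convex bodies, *Advances in Neural Information Processing Systems* **37**.

Y. P. Liu, R. Peng, A. Stepin and C. Tang (2026): Near-optimal oracle bounds for isotropic rounding, arXiv:2610.06706.

L. Lovász and M. Simonovits (1993): Random walks in a convex body and an improved volume algorithm, *Random Structures Algorithms* **4**, 359–412.

L. Lovász and S. Vempala (2006): Simulated annealing in convex bodies and an $O^*(n^4)$ volume algorithm, *J. Comput. System Sci.* **72**, 392–417.

R. M. Neal (2001): Annealed importance sampling, *Stat. Comput.* **11**, 125–139.

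D. Paulin, A. Jasra and A. Thiery (2019): Error bounds for sequential Monte Carlo samplers for multimodal distributions, *Bernoulli* **25**; arXiv:1509.08775.
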